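\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A $\sqrt{\kappa}\log\kappa$ Law for Distributed Asynchronous\\ Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how closely a network running a fixed first-order update rule can track the solution of a time-varying feedback optimization problem when computations, communications, and measurements are asynchronous. Let $N$ be the number of agents, $B$ the delay bound, $\kappa$ the condition number contributed by the plant, and $\sigma$ the rate of drift. We first give an algorithm in which each agent keeps $O(\log\kappa)$ moving averages of its own iterates. It needs a local timer, but no timestamps, waiting, or common clock. For well-conditioned costs, which may be non-quadratic and constrained, its tracking error is $O(\sigma\sqrt N B\sqrt\kappa\log\kappa)$. Asynchronous gradient feedback has worst-case error $\Omega(\sigma\sqrt NB\kappa)$ for every stepsize. Next, we prove that every factor in the new bound, including the logarithm, is necessary for stationary linear first-order methods with any amount of memory. The same law governs the convergence time on static problems. Finally, we show that the memory must grow with $\kappa$: the best exponent of $\kappa$ for methods of order $n$ is $1/2+\Theta(1/n)$.
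\end{abstract}

\section{Introduction}

Feedback optimization steers a physical system to the solution of an optimization problem by running an optimization algorithm on measured outputs~\cite{survey}. In a large network, inputs are computed, outputs are measured, and messages arrive at unrelated times. Behrendt, Longmire, Bell, and Hale~\cite{source} showed that a block projected gradient method tracks a moving minimizer when all three operations are asynchronous. They then inverted their bound to specify how fast the agents must operate to reach a given accuracy. This leaves open how much of that requirement is due to asynchrony and how much to the choice of algorithm.

The question matters most when the plant is ill-conditioned. Without delays, momentum reduces the convergence time from order $\kappa$ to order $\sqrt\kappa$. However, an unknown delay that differs from link to link can act as negative damping on every mode of the closed loop, including the slow modes that momentum is meant to speed up. For a general coupled objective, this rules out acceleration by any linear filtering of the stale gradients (Theorem~\ref{thm:4}).

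In this article, we show that the input-output structure of feedback optimization allows acceleration all the same, and we find its exact extent. Among stationary methods, and for well-conditioned costs, the optimal convergence time and the optimal tracking error per unit of drift are both
\begin{equation}\label{eq:law}
\Theta\big(\sqrt N\,B\,\sqrt\kappa\,\log\kappa\big).
\end{equation}
Our contributions are as follows:
\begin{itemize}
\item We give an asynchronous algorithm for time-varying strongly monotone inclusions whose tracking error is linear in the condition number, up to one logarithm (Algorithm~\ref{alg:1}, Theorem~\ref{thm:1}).
\item We apply it to constrained feedback optimization and obtain the upper bound in~\eqref{eq:law} (Theorem~\ref{thm:2}).
\item We prove the matching lower bound, and show that every method of fixed order loses a power of $\kappa$ (Theorem~\ref{thm:3}, Corollary~\ref{cor:1}).
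\item We show that the algorithm of~\cite{source}, and every method that only filters stale gradients of the overall objective, has error at least linear in $\kappa$ (Theorem~\ref{thm:4}).
\end{itemize}

Partially asynchronous gradient methods are analyzed in~\cite{BT,tseng,FJ}, and asynchronous tracking in~\cite{BD,source}; none of these rates is accelerated. Latafat and Patrinos~\cite{LP} treat primal-dual iterations with unknown link-dependent delays. In our notation their guaranteed convergence time is of order up to $NB^2\kappa$. Delayed min-max methods are also studied in~\cite{AMH}. The closest accelerated result is that of G\"urb\"uzbalaban et al.~\cite{dream}. For one fixed delay $B$ common to all coordinates, they attain the order $B\sqrt\kappa$ of the lower bound in~\cite{ASS} with a method of order two. Theorem~\ref{thm:3} shows that stationary methods cannot do this when delays differ between links. Other asynchronous momentum results rely on delay compensation~\cite{FHL}, random block selection~\cite{HFY}, or diagonal dominance~\cite{PZH}. The stability of momentum in centralized feedback optimization is studied in~\cite{HBHD}, and a square-root dependence on dimension appears for asynchronous coordinate descent in~\cite{CCT}.

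Several ingredients are borrowed. That a saddle-point formulation has condition number $\sqrt\kappa$ is standard~\cite{CP}. Geometrically spaced time constants go back to Bode's constant-phase designs~\cite{bode,oustaloup}, and appear in aggregated momentum~\cite{aggmo} and recursive regularization~\cite{AZ}. The upper bound uses a symmetric Zames--Falb multiplier~\cite{ZF} with exponential weights~\cite{BLR,freeman}, and treats delay as a gain acting on a derivative, as in~\cite{KL}. The lower bound concerns a class modeled on that of~\cite{ASSh}. It uses the conformal map from Tannenbaum's gain-margin problem~\cite{tannenbaum}, which was applied to undelayed optimization in~\cite{UPS}, together with the length-area method~\cite{ahlfors}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:update} gives the algorithm. Section~\ref{sec:conv} presents the upper bounds, Section~\ref{sec:lower} presents the lower bounds, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

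\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean and spectral norms, $*$ for convolution in time, $\one$ for the vector of ones, and $N_{\X}$ for the normal cone of $\X$. The resolvent of an operator $A$ is $J_A=(I+A)^{-1}$. The letter $c$ denotes positive absolute constants, and the constants in $O$, $\Omega$, and $\Theta$ are absolute. No constants have been optimized.

\section{Problem Formulation}\label{sec:problem}

\subsection{Problem Statement}

Inputs and outputs are split into blocks $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$. Agent $i$ sets $x_i$, measures $y_i$, and knows the block $C_i$ of columns of $C$ that multiplies $x_i$.

\begin{problem}\label{prob:1}
Let $\X=\X_1\times\dots\times\X_N$ with each $\X_i$ non-empty, closed, and convex. Given a plant $y=Cx+d(t)$ with $d$ unknown, drive $x$ to track
\[
x^*(t)=\operatorname*{arg\,min}_{x\in\X}\ f(x;t)+g\big(Cx+d(t);t\big).
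\]
\end{problem}

This is the problem of~\cite{source} with an output disturbance added. Time is real, so operations at integer times are a special case. For $t<0$ all data are set to their values at $t=0$.

\subsection{Assumptions on Problem~\ref{prob:1}}

\begin{assumption}\label{as:1}
For every $t$, the function $f(\cdot;t)$ is $\mu_x$-strongly convex with $L_x$-Lipschitz gradient on $\X$, and $g(\cdot;t)$ is $\mu_y$-strongly convex with $L_y$-Lipschitz gradient on the whole output space. Also $|C|\le\bar C$.
\end{assumption}

We define
\[
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa=\frac{L_y\bar C^2}{\mu_x},\qquad K=\sqrt\kappa+\kappa_x+\kappa_y .
\]
The overall objective has condition number at most $\kappa_x+\kappa$. We call the costs \emph{well-conditioned} if $\kappa_x,\kappa_y=O(1)$, so that the difficulty comes from the plant.

\begin{assumption}\label{as:2}
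The maps $\nabla f(x;t)$, $\nabla g(y;t)$, and $d(t)$ are Lipschitz in $t$ with constants $\nu_x$, $\nu_y$, and $\nu_d$.
\end{assumption}

The rate of drift is
\[
\sigma=\frac{\nu_x}{\mu_x}+\frac{\nu_y}{\sqrt{\mu_x\mu_y}}+\sqrt{\frac{L_y}{\mu_x}}\,\nu_d .
\]
Up to an absolute constant it bounds the speed of $x^*$. Here we bound the drift of the gradients, whereas~\cite{source} bounds the drift of the minimizers and of the costs.

\begin{assumption}[Partial Asynchrony]\label{as:3}
Agent $i$ updates at a locally finite set of times in $(0,\infty)$. Its first update occurs by time $B$, and its updates are at most $B$ apart. Every communicated value, measurement, and objective used in an update at time $t$ was current at some time in $[t-B,t)$.
\end{assumption}

The delays may vary with the link and with time, and no agent knows them.

\begin{assumption}[Local Timers]\label{as:4}
At each update, an agent knows the time elapsed since its own previous update, up to relative error $\varepsilon$.
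\end{assumption}

Assumption~\ref{as:4} is not made in~\cite{source}. We will need $\varepsilon$ of order $1/\log K$. The errors may be adversarial, so the timers may drift apart without bound.

\section{Asynchronous Update Law}\label{sec:update}

\subsection{Reformulation as a Monotone Inclusion}

We state the algorithm for a more general problem, which also covers strongly monotone games.

\begin{problem}\label{prob:2}
Track the solution $z^*(t)$ of $0\in T_t(z):=F(z;t)+A(z)$, where $A=A_1\times\dots\times A_N$ and each $A_i$ is maximal monotone with domain in a closed convex set $Z_i$. On $Z=\prod_iZ_i$, the map $F$ is $L$-Lipschitz in $z$ and $\nu$-Lipschitz in $t$. Each $T_t$ is $\mu$-strongly monotone, with $0<\mu\le L$.
\end{problem}

For Problem~\ref{prob:1}, give agent $i$ two further variables $v_i$ and $\lambda_i$ of the same size as $y_i$, and set
\begin{equation}\label{eq:F}
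F_x=\nabla f(x;t)+C^T\lambda,\qquad F_v=\nabla g(v;t)-\lambda,\qquad F_\lambda=v-y+\frac{\lambda-\nabla g(v;t)}{L_y},
\end{equation}
where $y=Cx+d(t)$. Agent $i$ evaluates its block of~\eqref{eq:F} from its onboard copy of $(x,v,\lambda)$ and its own measurement of $y_i$. The relations $0\in F_x+N_{\X}(x)$ and $F_v=F_\lambda=0$ say that $\lambda=\nabla g(v;t)$, $v=y$, and $x=x^*(t)$. We use the scaling
\begin{equation}\label{eq:scale}
z=\big(\sqrt{\mu_x}\,x,\ \sqrt{\mu_y}\,v,\ \lambda/\sqrt{L_y}\big),\qquad F=\big(F_x/\sqrt{\mu_x},\ F_v/\sqrt{\mu_y},\ \sqrt{L_y}\,F_\lambda\big),
\end{equation}
and let $A$ be the normal cone of $Z=\{z:x\in\X\}$. Each $J_{\gamma A_i}$ is then a projection.

\subsection{Formal Algorithm Statement}

Choose a ratio $q\ge2$, normally $q=2$, and a lag parameter $\tau\ge B$. Set
\[
\varepsilon_0=\frac1{500q},\qquad \gamma=\frac{\varepsilon_0}{L},\qquad \theta=\frac{\varepsilon_0}{\tau},\qquad b=\gamma\mu .
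\]
Let $m$ be the least positive integer with $(m+1)q^{1-m}\le b/2$. For $r=0,\dots,m-1$ define
\[
\theta_r=\theta q^{-r},\qquad \pi_r=\frac{\theta_r}{\theta_0+\dots+\theta_{m-1}},\qquad \T=\frac{2}{\theta_{m-1}} .
\]

\begin{alg}\label{alg:1}
Agent $i$ stores $z_i,w_{i,0},\dots,w_{i,m-1}$, all initialized to a point $z_i^0\in\operatorname{dom}A_i$. This point is also its initial published value. At each update it performs the following steps.
\begin{enumerate}
\item Read the elapsed time $\hat h$ and set $w_{i,r}\leftarrow z_i+e^{-\theta_r\hat h}(w_{i,r}-z_i)$ for every $r$.
\item Evaluate block $i$ of $F$ from the onboard data, and call the result $\Phi_i$.
\item Set $z_i\leftarrow J_{\gamma A_i}\big(\sum_r\pi_rw_{i,r}-\gamma\Phi_i\big)$.
\item Publish $\hat z_i=w_{i,0}$. In Problem~\ref{prob:1}, also apply the corresponding input $x_i$ to the plant.
\end{enumerate}
\end{alg}

The onboard data in step 2 are published values and measurements. The applied inputs are convex combinations of feasible points, so they are always feasible.

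\begin{remark}
A delay perturbs a signal of frequency $\omega$ by an amount proportional to $|\omega|$. For $q=2$, the map $z\mapsto z-\sum_r\pi_rw_r$ has a frequency response whose real part is comparable to $|\omega|/\theta$ for $\theta_{m-1}\le|\omega|\le\theta$. It therefore supplies just enough damping at every frequency. At low frequencies its imaginary part is about $m\omega/\theta$, and this factor $m$ is the logarithm in~\eqref{eq:law}.
\end{remark}

\section{Convergence of the Asynchronous Algorithm}\label{sec:conv}

For the analysis we hold $z_i$, $\hat z_i$, and $\Phi_i$ constant between updates, and interpolate the averages by
\begin{equation}\label{eq:ode}
\dot w_{i,r}=\theta_r\big(1+\varepsilon_i(t)\big)(z_i-w_{i,r}),\qquad |\varepsilon_i(t)|\le\varepsilon,
\end{equation}
where $\varepsilon_i$ is the relative timer error. We write $w_r=(w_{1,r},\dots,w_{N,r})$. Fix $\chi^0\in A(z^0)$. At all times before agent $i$'s first update, including negative times, we put $z_i=w_{i,r}=z_i^0$ and $\Phi_i=-\chi^0_i$, which is consistent with step 3. For a signal $\phi$ define
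\[
\|\phi\|_t=\Big(\int_{-\infty}^te^{-2(t-s)/\T}|\phi(s)|^2\,ds\Big)^{1/2}.
\]

The first theorem needs only that the error caused by stale data is controlled by the speed of $w_0$.

\begin{theorem}\label{thm:1}
Run Algorithm~\ref{alg:1} on Problem~\ref{prob:2}, with update times as in Assumption~\ref{as:3} and with $\varepsilon\le\varepsilon_0/m$ in Assumption~\ref{as:4}. Suppose that, for some signal $\delta$ and all $t$,
\begin{equation}\label{eq:lag}
\big\|\Phi-F(w_0(\cdot);\cdot)\big\|_t\le L\tau\|\dot w_0\|_t+\|\delta\|_t .
\end{equation}
Then for all $t\ge0$,
\[
|\hat z(t)-z^*(t)|\le\frac{7\nu}{\mu}\,\T+\frac{16}{\mu}\sqrt{\frac{qm}{\T}}\,\|\delta\|_t .
\]
Moreover, $\T\le10^6q^3m\,\tau L/\mu$ and $m\le7+2\log_q(1000L/\mu)$.
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:1}. \hfill$\blacksquare$

\begin{theorem}\label{thm:2}
Let Assumptions~\ref{as:1}--\ref{as:4} hold with $\varepsilon\le\varepsilon_0/m$. Run Algorithm~\ref{alg:1} on~\eqref{eq:F}--\eqref{eq:scale} with $L=2K$, $\mu=1/2$, and $\tau=6\sqrt NB$. Then the applied input satisfies
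\[
|x(t)-x^*(t)|\le32\,\sigma\T+R_0e^{-t/\T}\qquad(t\ge0),
\]
where $R_0=24\sqrt{qm/\mu_x}\,|F(z^0;0)+\chi^0|$. For $q=2$,
\[
m=O(\log K),\qquad \T=O\big(\sqrt N\,B\,K\log K\big).
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:2}. \hfill$\blacksquare$

If the agents start at the solution, we may take $R_0=0$. Theorem~\ref{thm:2} also gives a timing specification: asymptotic accuracy $\phi$ is guaranteed whenever $B\le c\,\phi/(\sigma\sqrt NK\log K)$.

\begin{remark}
Suppose that $f=\sum_if_i(x_i)$ and $g=\sum_ig_i(y_i)$ do not vary with time and that their proximal maps are available. Drop $v$ and take $F=(C^T\lambda,-y)$ and $A=(\partial f+N_{\X})\times\partial g^*$, scaled as in~\eqref{eq:scale}. Then $\mu=1$ and $L=\max\{1,\sqrt\kappa\}$. The same proof gives the bounds of Theorem~\ref{thm:2} with $K$ replaced by $2+\sqrt\kappa$, even if $f$ is not smooth and $g$ is not strongly convex.
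\end{remark}

\begin{remark}\label{rem:links}
Condition~\eqref{eq:lag} weights each delay by the strength of its link. Suppose that $F_i$ is $L_{ij}$-Lipschitz in $z_j$, and that $\Phi_i(t)$ uses a value of $w_{j,0}$ of age at most $B_{ij}\le\T$. Block $i$ of the resulting error has weighted norm at most $3\sum_jL_{ij}B_{ij}\|\dot w_{j,0}\|_t$. Thus one may take $\tau=\max\{B,\,3|(L_{ij}B_{ij})_{ij}|/L\}$, where $B$ now bounds only the gaps between updates. A weak link may therefore be very slow without slowing the network.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

The lower bounds use a small family $\mathcal P$ of instances. In it, $f=|x|^2/(2\kappa)$, $g=|y|^2/2$, $|C|\le\bar C=1$, all blocks have dimension two, and there are no constraints. Every agent computes and measures at every integer time $k$, and every link has a constant delay equal to $0$ or $B-1$. Only $d$ varies, so $\sigma=\sqrt\kappa\,\sup_k|d(k+1)-d(k)|$. In this section and Appendices~\ref{app:3} and~\ref{app:4}, $z$ denotes the transform variable.

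\begin{dfn}\label{def:1}
A method is \emph{stationary} if it acts on $\mathcal P$ as follows. Agent $j$ passes each entry of $y_j$ through a filter $H_1$ to form its message $\lambda_j$. Agent $i$ passes each entry of $-C_i^T\lambda^i$, where $\lambda^i$ is its onboard copy of the messages, through a filter $H_2$ to form $x_i$. The filters are real, rational, and causal, and $H=H_1H_2$ is strictly proper. They may depend on $N$, $B$, and $\kappa$, but not on the agent, on $C$, or on the delays. The \emph{order} of the method is the degree of $H$.
\end{dfn}

The class contains the gradient, heavy-ball, Nesterov, and optimistic primal-dual methods with constant parameters, and all their extensions with longer memory. Algorithm~\ref{alg:1}, with exact timers, is stationary of order at most $3(m+1)$. The algorithm of~\cite{source} has
\begin{equation}\label{eq:gd}
H(z)=\frac{\gamma z^{-j}}{z-1+\gamma/\kappa},
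\end{equation}
where $\gamma>0$ is its stepsize and $j\in\{0,1,2\}$ depends on the indexing convention.

Start the filters from rest. Let $\T_{\rm tr}$ be the least number such that $\sup_k|x(k)-x^*(k)|\le\sigma\T_{\rm tr}$ on every instance with $d(0)=0$. Let $\T_{\rm cv}$ be the infimum of the numbers $T$ such that, on every instance with constant $d$, the sequence $e^{k/T}|x(k)-x^*|$ is bounded.

\begin{theorem}\label{thm:3}
There are absolute constants $c,\kappa_0>0$ such that, for $N\ge4$, $B\ge2$, and $\kappa\ge\kappa_0$, every stationary method of order $n$ satisfies
\[
\min\{\T_{\rm tr},\T_{\rm cv}\}\ \ge\ c\,\sqrt N\,B\,\sqrt\kappa\,\big(\log\kappa+\kappa^{c/n}\big).
\]
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:3}. \hfill$\blacksquare$

\begin{corollary}\label{cor:1}
In the range of Theorem~\ref{thm:3}, the optimal values of $\T_{\rm tr}$ and $\T_{\rm cv}$ over stationary methods are given by~\eqref{eq:law}. Order $O(\log\kappa)$ suffices to attain~\eqref{eq:law}, and order $\Omega(\log\kappa/\log\log\kappa)$ is necessary. For order at most $n$, with $n\ge30$ fixed, the optimal exponent of $\kappa$ is $1/2+\Theta(1/n)$.
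\end{corollary}
\emph{Proof:} On $\mathcal P$ we have $K=\sqrt\kappa+2$, so the first two claims follow from Theorems~\ref{thm:2} and~\ref{thm:3}. For the last, let $j=\lfloor(n-24)/6\rfloor$ and $q=\max\{2,(4000K)^{1/j}\}$. Then $m\le7+2j$, the order is at most $n$, and $\T=O(j\sqrt NBK^{1+3/j})$. \hfill$\blacksquare$

\begin{theorem}\label{thm:4}
For $N\ge4$, $B\ge2$, and $\kappa\ge\kappa_0$, we have $\T_{\rm tr}\ge c\sqrt NB\kappa$ in each of the following cases.
\begin{enumerate}
\item The method is~\eqref{eq:gd}, with any stepsize.
\item The instances are $f(x;k)=\frac12x^TGx+d(k)^Tx$ with $\kappa^{-1}I\preceq G\preceq(1+\kappa^{-1})I$, no output cost, the delays of $\mathcal P$, and $\sigma=\kappa\sup_k|d(k+1)-d(k)|$. Each agent forms $x_i$ by passing $-\nabla_if$, evaluated at its onboard copy of $x$, through a common strictly proper real rational filter $H$ of any order.
\end{enumerate}
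\end{theorem}
\emph{Proof:} See Appendix~\ref{app:4}. \hfill$\blacksquare$

Part 1 shows that no sharper analysis of~\cite{source} could give Theorem~\ref{thm:2}. Part 2 shows that, for such filters, the term $\kappa_x$ in $K$ cannot be replaced by $\sqrt{\kappa_x}$. Acceleration depends on keeping the factors $C$ and $C^T$ separate, as a feedback loop does.

\begin{remark}
Stationarity is essential. A protocol that numbers its rounds and waits for every message can emulate a synchronous accelerated method, with convergence time $O(B\sqrt\kappa)$ on $\mathcal P$. It then runs at the pace of the slowest link, in contrast with Remark~\ref{rem:links}. Our lower bounds do not cover such protocols, or methods that are tuned to $C$ or to the actual delays.
\end{remark}

\section{Conclusion}\label{sec:conc}

Feedback optimization can be accelerated under asynchronous computation, communication, and sensing. Among stationary methods, the best convergence time and tracking error per unit of drift are of order $\sqrt NB\sqrt\kappa\log\kappa$, and reaching them requires memory that grows with $\kappa$. It remains to find the exact exponent for each fixed order, and the best rate when the local timers are much less accurate than $1/\log\kappa$.

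\appendices

\section{Technical Lemmas}\label{app:0}

Put $a=1/\T$ and $\beta=2a/\theta=q^{1-m}$. The definitions and the minimality of $m$ give
\begin{equation}\label{eq:par}
\frac{\theta_r}{2\theta}\le\pi_r\le\frac{\theta_r}{\theta},\qquad \theta_r-a\ge\frac{\theta_r}2\ge a,\qquad \sum_r\frac1{\theta_r}\le\frac1a,\qquad (m+1)\beta\le\frac b2<qm\beta ,
\end{equation}
and $a\tau,b\le\varepsilon_0\le10^{-3}$. Let $k_r(s)=\theta_re^{-\theta_rs}$ for $s\ge0$ and $k_r(s)=0$ otherwise, and let $p=\sum_r\pi_rk_r$. By~\eqref{eq:par},
\begin{equation}\label{eq:eta}
\int p(s)e^{as}\,ds=1+\eta,\qquad \eta=\sum_r\frac{\pi_ra}{\theta_r-a}\le m\beta\le\frac b2-\beta .
\end{equation}
Define
\[
\psi(\omega)=\sum_r\frac{\pi_r\omega^2}{\theta_r^2+\omega^2},\qquad M(\omega)=\beta+\psi(\omega).
\]

\begin{lemma}\label{lem:1}
For every $r$ and every real $\omega$, $\ \pi_r\Big|\dfrac{\mathrm i\omega-a}{\theta_r-a+\mathrm i\omega}\Big|\le12q\,M(\omega)$.
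\end{lemma}
\emph{Proof:} Let $x=\min\{|\omega|+a,\theta\}/\theta$. By~\eqref{eq:par}, the left side is at most $2x$. If $|\omega|\le2a$, then $M\ge\beta\ge2x/3$. Otherwise take the largest $\theta_j\le|\omega|$. It is at least $\min\{|\omega|/q,\theta\}$, and $|\omega|+a\le3|\omega|/2$. Hence $M\ge\pi_j/2\ge\theta_j/(4\theta)\ge x/(6q)$. \hfill$\blacksquare$

\begin{lemma}\label{lem:2}
Fix $t_0$ and write $\|\cdot\|=\|\cdot\|_{t_0}$. Let $z,u,e$ be bounded measurable signals on $(-\infty,t_0]$ with
\begin{equation}\label{eq:nom}
u(t)\in T_t(z(t)),\qquad z-p*z=-\gamma u+e .
\end{equation}
Put $\zeta=z-z^*(t_0)$, $E=\nu/(\mu a)$, and $R=\frac32E\sqrt{b/\theta}$. Then
\begin{align}
\pi_r\|z-k_r*z\|&\le12q\,(\|e\|+R)\quad\text{for every }r,\label{eq:key1}\\
(p*|\zeta|)(t_0)&\le E/2+\sqrt{3\theta/b}\,\|e\| .\label{eq:key2}
\end{align}
\end{lemma}

\emph{Proof:} \emph{Step 1: extension to all times.} For $t>t_0$ set $e=0$ and $T_t=T_{t_0}$, and continue~\eqref{eq:nom} by $z=J_{\gamma T_{t_0}}(p*z)$. This resolvent is defined everywhere, because $z\mapsto J_{\gamma A}(w-\gamma F(z;t_0))$ is a contraction of $Z$ for each $w$. It is nonexpansive by monotonicity. The continuation is thus a Lipschitz differential equation for the averages $k_r*z$, and it has a global solution.

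For $u\in T_t(z)$ and $u'\in T_{t'}(z')$ we have
\begin{equation}\label{eq:mono}
\ip{u-u'}{z-z'}\ge\mu|z-z'|^2-\nu|t-t'|\,|z-z'|,
\end{equation}
and the last term is absent if $t,t'\ge t_0$. Take the inner product of~\eqref{eq:nom} with $\zeta$ and use $0\in T_{t_0}(z^*(t_0))$. This gives
\begin{equation}\label{eq:pos}
(1+b)|\zeta|\le p*|\zeta|+|e|+\gamma\nu(t_0-t)_+ .
\end{equation}
Let a tilde denote multiplication by $W(t)=e^{a(t-t_0)}$. Apply Young's inequality to~\eqref{eq:pos} on $(-\infty,t_1]$ and let $t_1\to\infty$. Since $\eta<b$, we obtain $\tilde\zeta\in L^2(\R)$, and then $\tilde u\in L^2(\R)$ by~\eqref{eq:nom}.

\emph{Step 2: the linear part.} Put $\upsilon=u-\mu\zeta/2$, so that
\begin{equation}\label{eq:shift}
(1+b/2)\zeta-p*\zeta=-\gamma\upsilon+e .
\end{equation}
After multiplication by $W$, the left side is a Fourier multiplier applied to $\tilde\zeta$. By~\eqref{eq:eta}, the real part of its symbol is
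\begin{equation}\label{eq:real}
\frac b2-\eta+\sum_r\frac{\pi_r\theta_r}{\theta_r-a}\cdot\frac{\omega^2}{(\theta_r-a)^2+\omega^2}\ \ge\ M(\omega).
\end{equation}

\emph{Step 3: the monotone part.} The even kernel $\ell(s)=p(|s|)/2$ has Fourier transform $1-\psi$. Also $\int\ell(s)e^{as}ds=1+\eta_1$, where
\[
\eta_1=\sum_r\frac{\pi_ra^2}{\theta_r^2-a^2}\le\frac{4a}{3\theta}\le\beta .
\]
Write $M$ also for the Fourier multiplier with symbol $M$. Expanding the double integral below shows that
\[
\ip{\tilde\upsilon}{M\tilde\zeta}_{L^2}=\frac12\iint\ell(t-t')W(t)W(t')\ip{\upsilon(t)-\upsilon(t')}{\zeta(t)-\zeta(t')}\,dt\,dt'+(\beta-\eta_1)\int W^2\ip{\upsilon}{\zeta}\,dt .
\]
By~\eqref{eq:mono} and completion of the square, the first inner product on the right is at least $-\nu^2(t-t')^2/(2\mu)$, and it is nonnegative when $t,t'\ge t_0$. The second is at least $-\nu^2(t_0-t)_+^2/(2\mu)$. In the double integral, integrate over the earlier time and the gap $s=|t-t'|$. Using $\int_0^\infty\ell(s)e^{as}s^2ds=\sum_r\pi_r\theta_r/(\theta_r-a)^3\le8/(\theta a)$, we get
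\[
\gamma\ip{\tilde\upsilon}{M\tilde\zeta}_{L^2}\ge-\frac{\gamma\nu^2}{2\mu}\Big(\frac1{2a}\cdot\frac{8}{\theta a}+\frac{\beta}{4a^3}\Big)=-\frac{9\gamma\nu^2}{4\mu\theta a^2}=-R^2 .
\]

\emph{Step 4: proof of~\eqref{eq:key1}.} Multiply~\eqref{eq:shift} by $W$ and pair it with $M\tilde\zeta$. Plancherel's theorem, \eqref{eq:real}, and Step 3 give
\[
\|M\tilde\zeta\|_{L^2}^2\le R^2+\|M\tilde\zeta\|_{L^2}\|e\|,
\]
so $\|M\tilde\zeta\|_{L^2}\le\|e\|+R$. Now $z-k_r*z=\zeta-k_r*\zeta$, and the symbol of this operation on $\tilde\zeta$ is the fraction in Lemma~\ref{lem:1}. This proves~\eqref{eq:key1}.

\emph{Step 5: proof of~\eqref{eq:key2}.} Since $\zeta$ is bounded on $(-\infty,t_0]$, iterating~\eqref{eq:pos} gives
\[
(p*|\zeta|)(t_0)\le\int_0^\infty\varrho(s)\big(|e(t_0-s)|+\gamma\nu s\big)\,ds,\qquad \varrho=\sum_{j\ge1}\frac{p^{*j}}{(1+b)^j}.
\]
The mean of $p$ is at most $m/\theta$, so $\int s\varrho(s)\,ds\le2m/(\theta b^2)$. By~\eqref{eq:par}, the drift term is therefore at most $E/2$.

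Next let $\bar p(s)=p(s)e^{as}/(1+b)$ and $\bar\varrho(s)=\varrho(s)e^{as}$, so that $\bar\varrho=\sum_{j\ge1}\bar p^{*j}$. Then $\int\bar\varrho=(1+\eta)/(b-\eta)\le3/b$. The function $\bar p$ has mass less than one and is a positive combination of exponentials with rates at most $\theta$. Hence $\bar p(s)\le\theta\big(1-\int_0^s\bar p\big)$. Convolving this with $\bar p^{*j}$ and summing over $j\ge0$ gives a telescoping sum, so $\bar\varrho\le\theta$. Thus $\int\bar\varrho^2\le3\theta/b$, and the Cauchy--Schwarz inequality gives~\eqref{eq:key2}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

Fix $t_0\ge0$ and use the notation of Lemma~\ref{lem:2}. Only finitely many updates occur by time $t_0$, so all signals of the algorithm are bounded on $(-\infty,t_0]$. Define
\[
\Delta_r=z-w_r,\qquad \bar w=\sum_r\pi_rw_r,\qquad Y=\max_r\pi_r\|\Delta_r\| .
\]
Let $\mathcal E$ multiply block $i$ by $\varepsilon_i(t)$. By~\eqref{eq:ode},
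\begin{equation}\label{eq:wr}
w_r=k_r*z+k_r*(\mathcal E\Delta_r).
\end{equation}
Convolution with $k_r$ has norm at most $\theta_r/(\theta_r-a)\le2$. Since $\varepsilon\le1/4$ and $\pi_0\ge1/2$, it follows that
\begin{equation}\label{eq:Y}
\|\Delta_r\|\le2\|z-k_r*z\|,\qquad \|\Delta_0\|\le2Y,\qquad \|\dot w_0\|,\ \|\dot{\bar w}\|\le\tfrac52\theta Y .
\end{equation}

Let $w^\circ_i(t)$ be the value of $\bar w_i$ at agent $i$'s latest update, or $z_i^0$ if there has been none. Step 3 of the algorithm says that $w^\circ-\gamma\Phi-z=\gamma\chi$ with $\chi\in A(z)$. Thus~\eqref{eq:nom} holds with $u=F(z;t)+\chi$ and
\[
e=(w^\circ-\bar w)+(\bar w-p*z)+\gamma\big(F(z;t)-F(w_0;t)\big)+\gamma\big(F(w_0;t)-\Phi\big).
\]
By Minkowski's inequality, $|w^\circ(t)-\bar w(t)|\le\int_{t-\tau}^t|\dot{\bar w}|$, so the first term has norm at most $\tau e^{a\tau}\|\dot{\bar w}\|\le3\varepsilon_0Y$. By~\eqref{eq:wr}, the second has norm at most $2\varepsilon mY\le2\varepsilon_0Y$. The third has norm at most $\gamma L\|\Delta_0\|\le2\varepsilon_0Y$. By~\eqref{eq:lag}, the fourth has norm at most $\varepsilon_0Y+\gamma\|\delta\|$. Together with~\eqref{eq:key1} and~\eqref{eq:Y}, this gives
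\[
\|e\|\le8\varepsilon_0Y+\gamma\|\delta\|,\qquad \varepsilon_0Y\le24q\varepsilon_0(\|e\|+R)\le\frac{\|e\|+R}{20}.
\]
Therefore
\begin{equation}\label{eq:small}
\|e\|\le R+2\gamma\|\delta\|,\qquad \varepsilon_0Y\le\frac{R+\gamma\|\delta\|}{10}.
\end{equation}

At time $t_0$, \eqref{eq:wr} gives $\hat z-z^*(t_0)=k_0*\zeta+k_0*(\mathcal E\Delta_0)+(\hat z-w_0)$. Since $k_0\le2p$, the first term is bounded by twice the right side of~\eqref{eq:key2}. By the Cauchy--Schwarz inequality, the second is at most $\varepsilon\sqrt\theta\,\|\Delta_0\|$ and the third is at most $\sqrt\tau e^{a\tau}\|\dot w_0\|$. As $b\le\varepsilon_0$, these last two bounds sum to at most $5\sqrt{\theta/b}\,\varepsilon_0Y$. Hence, by~\eqref{eq:small},
\[
|\hat z(t_0)-z^*(t_0)|\le E+\sqrt{\theta/b}\,\big(4R+8\gamma\|\delta\|\big)=7E+\frac{8\sqrt{\theta b}}{\mu}\|\delta\| .
\]
By~\eqref{eq:par}, $\theta b\le4qma$. This gives both the error bound and the bound on $\T$. Finally, $j+1\le q^{(j+2)/2}$ for every positive integer $j$, so every integer $j\ge4+2\log_q(2/b)$ satisfies the inequality that defines $m$. This gives the bound on $m$. \hfill$\blacksquare$

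\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

We first check the constants of Problem~\ref{prob:2}. Let $\Delta$ denote a difference between two points at the same time. The skew terms in~\eqref{eq:F} cancel, and $|\Delta\nabla g|^2\le L_y\ip{\Delta\nabla g}{\Delta v}$. Hence
\begin{align*}
\ip{\Delta F}{\Delta z}&=\ip{\Delta\nabla f}{\Delta x}+\ip{\Delta\nabla g}{\Delta v}+\frac{|\Delta\lambda|^2-\ip{\Delta\nabla g}{\Delta\lambda}}{L_y}\\
&\ge\mu_x|\Delta x|^2+\frac12\ip{\Delta\nabla g}{\Delta v}+\frac{|\Delta\lambda|^2}{2L_y}\ \ge\ \frac12|\Delta z|^2 .
\end{align*}
In the scaled variables, the diagonal part of $F$ is $\max\{\kappa_x,\kappa_y\}$-Lipschitz, and the coupling of $x$ and $\lambda$ is $\sqrt\kappa$-Lipschitz. The coupling of $v$ and $\lambda$ is $\sqrt{\kappa_y}$-Lipschitz, because $v\mapsto v-\nabla g(v)/L_y$ is nonexpansive. So $L=2K$ is valid. We may take
\[
\nu=\frac{\nu_x}{\sqrt{\mu_x}}+\frac{2\nu_y}{\sqrt{\mu_y}}+\sqrt{L_y}\,\nu_d\le2\sqrt{\mu_x}\,\sigma .
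\]

We next check~\eqref{eq:lag}. The value $\Phi_i(t)$ was computed at most $B$ earlier, from data at most $B$ old, and a published value is a value of $w_0$ at most $B$ old. Thus $\Phi_i(t)$ consists of components of $F$ evaluated at two vectors. One is the onboard copy, and the other is that copy with $x$ replaced by the input applied when $y_i$ was measured. Every entry of either vector is the corresponding entry of $w_0$ at some time in $[t-3B,t]$. So both vectors are within $V(t)=\int_{t-3B}^t|\dot w_0|$ of $w_0(t)$. The times at which $f$, $g$, and $d$ are sampled lie in $[t-2B,t]$. Before agent $i$'s first update, $\Phi_i=F_i(z^0;0)-u_i^0$, where $u^0=F(z^0;0)+\chi^0$. Summing squares over the agents,
\[
|\Phi(t)-F(w_0(t);t)|\le\sqrt{2N}\,LV(t)+\delta(t),\qquad \delta(t)=2\sqrt NB\nu+|u^0|\,1_{\{t\le B\}} .
\]
Since $\|V\|_t\le3Be^{3aB}\|\dot w_0\|_t\le4B\|\dot w_0\|_t$, condition~\eqref{eq:lag} holds with $\tau=6\sqrt NB$.

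Finally, $\|\delta\|_t\le\big(\tau\nu/3+|u^0|e^{-a(t-B)}\big)/\sqrt{2a}$. Also $\T\ge4m/(\theta b)\ge4\sqrt{qm}\,\tau$ by~\eqref{eq:par}. Theorem~\ref{thm:1} now gives
\[
|\hat z(t)-z^*(t)|\le\frac{8\nu\T}{\mu}+\frac{12\sqrt{qm}}{\mu}|u^0|e^{-at}.
\]
Put $\mu=1/2$ and divide by $\sqrt{\mu_x}$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

Let $T$ be either $\T_{\rm tr}$ or $\T_{\rm cv}$, and assume that it is finite, so that $H\not\equiv0$. Write
\[
\mu=1/\kappa,\qquad D=B-1,\qquad \varphi(z)=1-z^{-D},\qquad Q=-1/H .
\]

\emph{Step 1: the instances.} Let $h$ be the largest power of two with $2h\le N$, and put $\Lambda_0=\sqrt{h/32}\ge1/4$. Let $W$ be the Kronecker product of a Hadamard matrix of order $h/2$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. It has entries $\pm1$, zero row and column sums, and norm $\sqrt{2h}$. Let $C$ map the inputs of $h$ agents to the outputs of $h$ other agents through
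\[
\frac{\alpha}{h}\one\one^T\otimes I_2+\frac{1}{\sqrt{2h}}\,W\otimes\Gamma,
\]
and let it vanish elsewhere. Here $0<\alpha\le1/2$, and $\Gamma$ is a planar rotation multiplied by a number in $[0,1]$. Then $|C|=\max\{\alpha,|\Gamma|\}\le1$. Delay the message from sensor $l$ to actuator $i$ by $D$ exactly when $W_{li}=-1$.

Signals that are equal across the actuators and equal across the sensors stay so. On such signals $C$ acts as $\alpha$, and the delayed transpose acts as
\[
\alpha I_2+\big(\sqrt{h/8}\,\Gamma^T-\tfrac\alpha2I_2\big)\varphi(z).
\]
On the eigenvector $(1,\mathrm i)$, the matrix $\Gamma^T$ acts as any chosen complex number of modulus at most one. Since $\sqrt{h/8}-1/4\ge\Lambda_0$, for every complex $u$ with $|u|\le\Lambda_0$ some instance has a mode whose transfer function from $d$ to $x$ is
\begin{equation}\label{eq:tf}
\frac{\alpha+u\varphi(z)}{Q(z)-\alpha^2-\alpha u\varphi(z)} .
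\end{equation}

\emph{Step 2: what good performance implies.} We claim that for each $0<s_0\le1/(8T+2)$ there are $0<r<\rho$ with $(\rho-r)/(\rho+r)=s_0$ such that
\begin{equation}\label{eq:adm}
\text{no function \eqref{eq:tf} has a pole in }|z|>r,\qquad\text{and}\qquad|Q(\rho)|\le3\mu .
\end{equation}
On the undelayed instance $C=\sqrt\mu\,I$ we have $x^*=-d/(2\sqrt\mu)$, so $\sigma$ is twice the largest increment of $x^*$. The transfer function from $x^*$ to $x-x^*$ is $S=(\mu+Q)/(\mu-Q)$.

If $T=\T_{\rm tr}$, take $r=1$. An impulse in $d$ produces a bounded response, which excludes poles in $|z|>1$. Let $(e_j)$ be the step response of $S$. Choosing the signs of the increments of $x^*$ shows that $\sum_j|e_j|\le2T$. Hence $|S(\rho)|\le2T(1-1/\rho)\le4Ts_0\le1/2$, which implies $|Q(\rho)|\le3\mu$.

If $T=\T_{\rm cv}$, take $\rho=1$. Then $r=(1-s_0)/(1+s_0)>e^{-1/T}$, which excludes poles in $|z|>r$. Convergence to $x^*$ gives $S(1)=0$, so $Q(1)=-\mu$. This proves the claim.

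\emph{Step 3: a function with positive real part.} Let $|z|>r$. Taking $u=0$ in~\eqref{eq:tf} shows that $Q(z)\notin(0,1/4]$. As $Q$ is not constant, the open mapping theorem also gives $Q(z)\ne0$. So the numerator and denominator of~\eqref{eq:tf} cannot vanish together, and~\eqref{eq:adm} gives
\begin{equation}\label{eq:avoid}
|Q(z)-\alpha^2|>\alpha\Lambda_0|\varphi(z)|\qquad(0<\alpha\le1/2).
\end{equation}
The function $1+H/4$ is analytic on $|z|>r$, including at infinity, and omits $(-\infty,0]$. Thus
\[
P=(1+H/4)^{-1/2}
\]
is analytic there with positive real part, and $Q=P^2/(4(P^2-1))$. We show that
\begin{equation}\label{eq:ReP}
\operatorname{Re}P\ge\min\{1/2,\ \Lambda_0|\varphi|/3\}.
\end{equation}
Write $P=\xi+\mathrm iy$ with $\xi\le1/2$. By conjugate symmetry assume $y\ge0$. Put $\bar y=\max\{y,\xi\}$ and $\alpha=\bar y/(2\sqrt{1+\bar y^2})$. Then $|P-\mathrm i\bar y|\le\sqrt2\,\xi$, $|P+\mathrm i\bar y|\le\sqrt5\,\bar y$, and $|P^2-1|\ge3/4$. Hence
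\[
|Q-\alpha^2|=\frac{|P^2+\bar y^2|}{4|P^2-1|(1+\bar y^2)}\le\frac{\sqrt{10}\,\xi\bar y}{3(1+\bar y^2)}\le3\xi\alpha,
\]
and~\eqref{eq:avoid} gives~\eqref{eq:ReP}.

\emph{Step 4: the logarithm.} Regard $P$ as a function of $s=(z-r)/(z+r)$ on the half-plane $\operatorname{Re}s>0$. It is real for real $s$. Put $\Lambda=\Lambda_0D/3$ and $s_1=1/(24\Lambda)\le1/(2D)$. At $s=\mathrm iy$ with $|y|\le s_1$ we have $|\varphi|\ge|\sin(2D\arctan y)|\ge D|y|$. By~\eqref{eq:ReP}, the boundary values of $\operatorname{Re}P$ are at least $\Lambda|y|$ there. The Poisson representation of a positive harmonic function therefore gives, for real $s>0$,
\begin{equation}\label{eq:Psi}
\Psi(s):=\frac{P(s)}{\Lambda s}=\Psi_\infty+\int\frac{d\varpi(y)}{s^2+y^2},
\end{equation}
where $\Psi_\infty\ge0$ and $\varpi$ is a positive measure with $d\varpi\ge|y|\,dy/\pi$ on $[-s_1,s_1]$.

For large $\kappa$, the number $Q(\rho)$ lies in $[-3\mu,0)$, so $P(s_0)^2\le4|Q(\rho)|\le12\mu$. With $X=s_1/s_0$, this and~\eqref{eq:Psi} give
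\begin{equation}\label{eq:X}
\frac1\pi\log(1+X^2)\le\Psi(s_0)\le\frac{84X}{\sqrt\kappa}.
\end{equation}
For large $\kappa$ this fails at $X=1$, so $s_0=s_1$ is not an allowed choice in Step 2. Hence $s_1>1/(8T+2)$. From now on take $s_0=1/(8T+2)$, so that $X>1$. Then~\eqref{eq:X} gives $X\ge c\sqrt\kappa$, and substituting this back gives $X\ge c\sqrt\kappa\log\kappa$.

\emph{Step 5: the order.} By~\eqref{eq:Psi}, $\Psi$ is decreasing, and for $s\in[s_0,s_1]$,
\[
\frac1\pi=\frac2\pi\int_0^s\frac{2s^2y\,dy}{(s^2+y^2)^2}\le-s\Psi'(s)\le2\Psi(s).
\]
The function $\Psi^2$ is rational of degree at most $n+2$. So $U(s)=-s\,(\Psi^2)'(s)$ is rational of degree at most $2n+4$, and
\[
\pi^{-2}\le U(s)\le4\Psi(s_0)^2\qquad(s_0\le s\le s_1).
\]
On any circle $|s|=t$ that avoids the poles, $U$ has mean zero, because $\oint(\Psi^2)'\,ds=0$. Hence $\operatorname{Re}U\le0$ somewhere on that circle.

Give the annulus $\mathcal A=\{(2\pi^2)^{-1}<|w|<8\Psi(s_0)^2\}$ the metric $|dw|/|w|$. Its area is $4\pi\log(4\pi\Psi(s_0))$. For $t\in[s_0,s_1]$, the image of the circle passes through $U(t)$ and either leaves $\mathcal A$ or turns through a right angle inside it. Its length within $\mathcal A$ is therefore at least $\log2$. By the Cauchy--Schwarz inequality,
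\[
(\log2)^2\le2\pi t^2\int_0^{2\pi}\Big(1_{\mathcal A}(U)\,\Big|\frac{U'}{U}\Big|^2\Big)(te^{\mathrm i\vartheta})\,d\vartheta .
\]
Integrate against $dt/t$ over $[s_0,s_1]$. Since $U$ takes each value at most $2n+4$ times,
\[
(\log2)^2\log X\le16\pi^2(n+2)\log\big(4\pi\Psi(s_0)\big).
\]
As $X\ge\sqrt\kappa$ for large $\kappa$, we get $\Psi(s_0)\ge\kappa^{c/n}/(4\pi)$. Then~\eqref{eq:X} gives $X\ge c\kappa^{1/2+c/n}$.

The theorem follows from the two bounds on $X$, since $8T+2=24\Lambda X$ and $\Lambda\ge c\sqrt NB$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:4}}\label{app:4}

We keep the notation of Appendix~\ref{app:3}, with $T=\T_{\rm tr}$ finite and $r=1$.

\emph{Part 1.} Here $Q(z)=-z^j\big((z-1)/\gamma+\mu\big)$, which is negative for $z>1$. The point $s_1$ corresponds to some $z_1\le3$ with $z_1-1\le4s_1$. Step 5 gives $P(s_1)=\Psi(s_1)/24\ge1/(48\pi)$. Since $P^2\le4|Q|$ at that point,
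\[
(48\pi)^{-2}\le36\,(4s_1/\gamma+\mu).
\]
So $1/\gamma\ge c\Lambda$ for large $\kappa$. On the other hand, $|Q(\rho)|\le3\mu$ gives $2s_0\le\rho-1\le2\gamma\mu$. Thus $8T+2=1/s_0\ge\kappa/\gamma\ge c\Lambda\kappa$.

\emph{Part 2.} It suffices to use one coordinate of each agent. For $G=\mu I$, the transfer function $S$ from $x^*$ to $x-x^*$ satisfies $S+1=\mu/(\mu-Q)$. As in Step 2, its step response has absolute sum at most $T$, and $T\ge1$ because that response starts at $-1$. Choose $\rho$ with $1-1/\rho=1/(2T)$. Then $|S(\rho)|\le1/2$, so $|Q(\rho)-\mu|\le2\mu$.

Now, on $2h$ agents, take
\[
G=\mu I+\frac12\Big(I-\frac{\one\one^T}{2h}\Big)+\frac{u'}{2\sqrt{2h}}\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad -1\le u'\le1,
\]
and take $G=\mu I$ on the remaining coordinates. Its spectrum lies in $[\mu,1+\mu]$. Delay by $D$ the links at which the last matrix has entry $-1$. The delayed matrix acts on $\one$ as $\mu+u\varphi(z)$ with $u=1/8+u'\Lambda_0$, and these values of $u$ cover $[-\Lambda_0/2,\Lambda_0/2]$. The transfer function from $d$ to $x$ on this mode is $1/(Q-\mu-u\varphi)$, and it has no pole at $\rho$. Since $Q(\rho)$ is real,
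\[
\frac{\Lambda_0}{2}\big(1-e^{-D/(2T)}\big)\le\frac{\Lambda_0}2\varphi(\rho)<|Q(\rho)-\mu|\le2\mu .
\]
For $\kappa\ge32$ this gives $T\ge\Lambda_0D\kappa/16$. \hfill$\blacksquare$

\end{document}
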